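# On the Identifiability of Mixtures of Markov Chains from Short Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of Markov chains generates each trajectory from one of $k$ chains, without revealing which. Existing identifiability results for short trajectories impose rank conditions on the chains. Without such conditions, the known bound on the required length grows with the number of states. We determine the required length without any rank or separation condition. If each chain is recurrent and can pass between any two states in at most $\Delta$ steps, then $(\Delta+1)(2k-1)$ transitions identify the mixture, and one transition fewer does not always suffice. For chains of order $r$ with positive densities and invariant distributions, the exact threshold is $(r+1)(2k-1)$ observations, on any sample space with at least three disjoint sets of positive measure. For irreducible chains on $n$ states it is $(n-1)(2k-1)+1$ transitions, and reversibility reduces it to $\Theta(n+k)$. We also bound the distance between laws of long trajectories by the distance between laws of short ones, with no dependence on the number of states.

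## 1 Introduction

A mixture of Markov chains consists of transition matrices $P_1,\dots,P_k$, initial distributions, and mixing weights. To generate a trajectory, one draws a component and runs its chain for $\ell$ steps. Given many independent trajectories we can estimate their common law. The mixture is identifiable if no other mixture with at most $k$ components has that law.

When each component produces independent observations, the required length is known exactly: $2k-1$ observations suffice and are sometimes necessary. That result rests on the fact that every observation is a new draw from the same distribution. A Markov chain draws from a given row of its transition matrix only when it occupies the corresponding state. Different pairs of components may differ in different rows, and the components need not permit the same transitions. On a continuous space, a trajectory may never visit a state twice.

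We show that the cost of these complications is exactly a factor of $\Delta+1$, where $\Delta$ bounds the diameter of each component. In particular, $4k-2$ transitions identify every mixture of $k$ positive transition matrices, however large the matrices are.

### 1.1 Applications of Mixtures of Markov Chains

These mixtures are used to cluster users by their navigation histories (Cadez et al., 2003) and to model unobserved types in panel data (Kasahara and Shimotsu, 2009). They arise in reinforcement learning when episodes are collected from several unlabelled environments (Kausik et al., 2023). They also serve as model distributions in studies of in-context learning (Park et al., 2025). In many applications trajectories are plentiful, but their length is fixed by the duration of a session, a study, or an episode.

### 1.2 What Do Short Trajectories Say About Long Ones?

A model fitted to short sequences is often used on longer ones. Identifiability alone does not justify this, since a small error at the training length could become a large error later. We show that at our threshold length the error grows at most polynomially with the test length, and we find the optimal degree of that polynomial. Below the threshold no such bound is possible.

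## 2 Related Work

Gupta, Kumar and Vassilvitskii (2016) reconstruct a mixture on $n$ states from trajectories of three states, under a rank condition which requires $n\ge 2k$. Spaeh and Tsourakakis (2023) relax their connectivity assumptions. Kasahara and Shimotsu (2009) and Higgins and Jochmans (2023) give other rank conditions, and Browning and Carro (2013) study chains with two states. Kausik et al. (2023) cluster trajectories under mixing and separation assumptions.

Without such conditions, the best bound we know comes from the equivalence theorem for probabilistic automata (Paz, 1971). It gives a length of about $2kn$. This becomes about $2k|\Omega|^r$ for chains of order $r$ on an alphabet $\Omega$, and it gives nothing on an infinite space.

For independent observations, the threshold $2k-1$ is due to Rabani, Schulman and Swamy (2014) on discrete spaces and to Vandermeulen and Scott (2015) on arbitrary spaces. Our lower bounds use their device of placing $2k$ components on a line, which goes back to binomial mixtures (Blischke, 1964).

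Our upper bounds draw on several other ideas. The roles of recurrence and excursions are classical (Diaconis and Freedman, 1980). Deducing uniqueness from full-rank prefixes and suffixes is standard in realization theory (Carlyle and Paz, 1971; Hsu et al., 2012). Alexandrovich et al. (2016) obtain full rank by a dimension argument for hidden Markov models. Chen and Moitra (2019) and Kwon et al. (2022, 2024) prove stability by eliminating one component at a time, using marginals on a few coordinates of a full-length sample. Our main step is to show that a Markov component can be eliminated with only $\Delta+1$ consecutive transitions.

## 3 Problem Setup

Let $S$ be a finite or countable set. A *path* of length $|x|=\ell\ge0$ is a sequence $x=(x_0,\dots,x_\ell)$ in $S$. Its weight under a nonnegative matrix $P$ is
$$P[x]=\prod_{j=1}^{\ell}P(x_{j-1},x_j).$$
If $x$ ends where $y$ starts, we write $xy$ for their concatenation, so that $P[xy]=P[x]P[y]$. A *loop at $u$* is a path from $u$ to $u$.

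We say that $P$ has *diameter at most $\Delta$* if, for all $u,v$, some path from $u$ to $v$ of length at most $\Delta$ has positive weight. A stochastic matrix of finite diameter is irreducible. If $S$ is finite, it is also recurrent.

A *mixture with $k$ components* is a set $\mathscr M=\{(\sigma_i,P_i):i\in[k]\}$. The $P_i$ are distinct stochastic matrices, and the $\sigma_i$ are nonzero measures on $S$ whose masses sum to one. Thus $\sigma_i$ is the mixing weight times the initial distribution. Requiring distinct matrices loses nothing, since components with a common matrix can be merged. The law of a trajectory of length $\ell$ is
$$T_\ell(\mathscr M)(x)=\sum_{i=1}^k\sigma_i(x_0)P_i[x].$$
It determines the laws of all shorter trajectories.

**Definition 1.** Let $\mathcal C$ be a class of stochastic matrices. A mixture $\mathscr M$ with $k$ components is *$\ell$-identifiable in $\mathcal C$* if no other mixture of at most $k$ matrices from $\mathcal C$ has the same law $T_\ell$. When $\mathcal C$ is omitted, it is the class of all stochastic matrices on $S$. We write $\ell(\mathcal C,k)$ for the least $\ell$ such that every mixture of $k$ matrices from $\mathcal C$ is $\ell$-identifiable in $\mathcal C$.

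We also consider chains of order $r\ge1$ on an arbitrary probability space $(\Omega,\mathcal F,\lambda)$. Such a chain is a measurable function $p:\Omega^r\times\Omega\to[0,\infty)$ with $\int p(u,a)\,d\lambda(a)=1$ for every *context* $u\in\Omega^r$. For a word $y$, let $u\cdot y$ denote the last $r$ symbols of $uy$. For a word $x$ with at least $r$ symbols, let $p[x]$ be the product of $p$ over its windows of $r+1$ consecutive symbols.

In this setting each $\sigma_i$ is a density on $\Omega^r$, and a word $x$ has density $\sum_i\sigma_i(x_1,\dots,x_r)p_i[x]$. Functions which agree almost everywhere are identified. We call $(\sigma,p)$ *admissible* if both functions are positive and the chain of contexts has an invariant probability distribution. The chain need not start from that distribution.

## 4 Results

Our first two theorems give the threshold in terms of the diameter. The components may have different supports, and the competing mixture is unrestricted.

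**Theorem 1.** *Every mixture of $k$ recurrent chains of diameter at most $\Delta$ is $(\Delta+1)(2k-1)$-identifiable.*

**Theorem 2.** *For all $k,\Delta\ge1$ there are two different mixtures of $k$ chains on $\Delta+2$ states, all of diameter at most $\Delta$, whose trajectories of length $(\Delta+1)(2k-1)-1$ have the same law.*

The next theorem is nonparametric. It counts observations rather than transitions.

**Theorem 3.** *A mixture of $k$ admissible components of order $r$ is determined by the law of its first $(r+1)(2k-1)$ observations, among all mixtures of at most $k$ chains of order $r$. If $\Omega$ has three disjoint sets of positive measure, this number cannot be lowered. If it has four, the number cannot be lowered even for stationary components.*

When only the number of states is known, the answer depends on reversibility. Let $\mathcal I_n$ be the class of irreducible stochastic matrices on $n$ states, and let $\mathcal R_n$ be its subclass of reversible matrices.

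**Theorem 4.** *For $n\ge2$,*
$$\ell(\mathcal I_n,k)=(n-1)(2k-1)+1.$$
*For $n\ge3$,*
$$n+4k-5\le\ell(\mathcal R_n,k)\le 2n+4k-5.$$

For $\kappa\ge1$, call a stochastic matrix $P$ *$(\Delta,\kappa)$-dominated* if
$$P^j(u,v)\le\kappa\sum_{s=0}^{\Delta}P^s(u,v)\qquad\text{for all }j,u,v.$$
Every finite chain of diameter at most $\Delta$ has this property for some $\kappa$. If $\pi(v)/2\le P^\Delta(u,v)\le2\pi(v)$ for all $u,v$ and some distribution $\pi$, then $\kappa=4$ works.

**Theorem 5.** *Let $\mathscr M,\mathscr M'$ be mixtures of at most $k$ chains, all $(\Delta,\kappa)$-dominated, and let $L=(\Delta+1)(2k-1)$. For every $H\ge1$,*
$$\|T_H(\mathscr M)-T_H(\mathscr M')\|_1\le\big(3\kappa(\Delta+1)H\big)^{2k-1}\,\|T_L(\mathscr M)-T_L(\mathscr M')\|_1 .$$
*For $\Delta\ge1$ and $\kappa\ge2$, the power $2k-1$ of $H$ cannot be lowered.*

## 5 Spaces of Path Weights

Our proofs study the vectors which list the weights of one path under all the components.

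### 5.1 Overview of Loops and Detours

We use two standard facts about an irreducible recurrent chain $P$.

1. The expected number of visits to $v$ between successive visits to $u$ is positive and finite (Norris, 1997, Theorem 1.7.5).
2. Every nonnegative *harmonic* function, meaning one with $Ph=h$, is constant. Indeed, the martingale $h(X_j)$ converges, while the chain visits every state infinitely often.

We also use interpolation. Suppose a subspace of $\mathbb R^N$ contains $\mathbf 1$, is closed under coordinatewise products, and separates every pair of coordinates. Then it is all of $\mathbb R^N$, because a product of $N-1$ suitable elements isolates any given coordinate.

**Lemma 1.** *Let $P_1,\dots,P_N$ be distinct irreducible recurrent chains. For each state $u$, the vectors $(P_i[\gamma])_{i\in[N]}$, over all loops $\gamma$ at $u$, span $\mathbb R^N$.*

*Proof.* The span contains $\mathbf 1$, which comes from the loop of length zero. It is closed under products because loops can be concatenated.

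By recurrence, the loop weights of a chain determine the law of an excursion from $u$. That law determines $P(v,v')$, as the expected number of steps from $v$ to $v'$ divided by the expected number of steps from $v$. So the span separates coordinates. ∎

Loops can be long, so we will shorten paths instead. Let $Q_1,\dots,Q_N$ be nonnegative matrices of finite diameter, let $f_1,\dots,f_N$ be real functions on $S$, and let $c\in\mathbb R^N$. On paths starting at $u$, define
$$F(x)=\sum_{i=1}^N c_i\,Q_i[x]\,f_i(x_{|x|}).\tag{1}$$
For each $v$, fix a shortest path $\tau_v$ from $u$ to $v$ with $Q_N[\tau_v]>0$. In particular, $\tau_u$ has length zero. The detour $\tau_v(v,v')$ and the path $\tau_{v'}$ end at the same state. For paths $y$ starting at $v'$, put
$$F_{vv'}(y)=F\big(\tau_v(v,v')y\big)-\rho_{vv'}F(\tau_{v'}y),\qquad \rho_{vv'}=\frac{Q_N[\tau_v]\,Q_N(v,v')}{Q_N[\tau_{v'}]}.$$
This function again has the form (1), with coefficients
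$$c_i\big(Q_i[\tau_v]\,Q_i(v,v')-\rho_{vv'}Q_i[\tau_{v'}]\big).\tag{2}$$
The $N$th coefficient is zero, so one component has been eliminated. If every $F_{vv'}$ vanishes identically, then applying these identities along a path $x$ of length $\ell$ gives
$$F(x)=\rho_{x_0x_1}\cdots\rho_{x_{\ell-1}x_\ell}\,F(\tau_{x_\ell}).\tag{3}$$

### 5.2 Some Results on Short Paths

**Lemma 2.** *Suppose every $Q_i$ has diameter at most $\Delta$. If the function (1) vanishes on paths of length at most $(\Delta+1)(N-1)+\Delta$, then it vanishes identically. If every $f_i$ equals $1$, length $(\Delta+1)(N-1)$ suffices.*

*Proof.* We use induction on $N$. For $N=1$, the paths $\tau_v$ give $c_1f_1(v)=0$ for all $v$. If $f_1=1$, the path of length zero already gives $c_1=0$.

Let $N\ge2$. The definition of $F_{vv'}$ prepends at most $\Delta+1$ transitions to $y$, and $F_{vv'}$ involves only $N-1$ matrices. By induction it vanishes identically. Since $|\tau_v|\le\Delta$, we also have $F(\tau_v)=0$ for every $v$. Now apply (3). ∎

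For a mixture, define the *forward* and *backward* vectors of a path by
$$\alpha(x)=\big(\sigma_i(x_0)P_i[x]\big)_{i\in[k]},\qquad\beta(y)=\big(P_i[y]\big)_{i\in[k]}.$$
The probability that a trajectory begins with $xy$ is $\langle\alpha(x),\beta(y)\rangle$.

**Lemma 3.** *Consider a mixture as in Theorem 1, let $b=(\Delta+1)(k-1)$, and fix a state $u$. The backward vectors of paths from $u$ of length at most $b$ span $\mathbb R^k$. So do the forward vectors of paths to $u$ of length at most $b+\Delta$.*

*Proof.* If $c$ is orthogonal to these backward vectors, Lemma 2 makes it orthogonal to all backward vectors from $u$. Lemma 1 then gives $c=0$.

If $c$ is orthogonal to these forward vectors, apply Lemma 2 to reversed paths, with $Q_i=P_i^{\top}$ and $f_i=\sigma_i$. We get $\sum_ic_i\alpha_i(x)P_i[\gamma]=0$ for every path $x$ to $u$ and every loop $\gamma$ at $u$. Lemma 1 gives $c_i\alpha_i(x)=0$ for all $i$ and $x$. For each $i$, irreducibility provides an $x$ with $\alpha_i(x)>0$. Hence $c=0$. ∎

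On a general space, loops may form a null set, so Lemma 3 needs a different proof. The *essential span* of a measurable $\mathbb R^k$-valued function $\phi$ is the orthogonal complement of $\{c:\langle c,\phi\rangle=0\text{ a.e.}\}$. Words of length $j$ carry the measure $\lambda^j$, and the empty word has mass one. For a context $u$, let $\alpha(x,u)$ list the components' contributions to the density of $xu$, and let $\beta(u,y)=(p_i[uy])_{i\in[k]}$. The next two lemmas are proved in the appendix.

**Lemma 4.** *Let $(\sigma,p)$ be admissible. If $h:\Omega^r\to(0,\infty)$ is measurable and $\int p(u,a)h(u\cdot a)\,d\lambda(a)=h(u)$ for almost every $u$, then $h$ is almost everywhere constant.*

**Lemma 5.** *Consider a mixture of $k$ admissible components, and let $b=(r+1)(k-1)$. For almost every $u$, both $\alpha(\cdot,u)$ and $\beta(u,\cdot)$ have essential span $\mathbb R^k$ on words of length at most $b$.*

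All our lower bounds use one construction. Take a family of distinct chains $P_\theta$ with a common initial distribution, and parameters $\theta_j=\theta_0+j\eta$ for $j=0,\dots,2k-1$, where $\eta>0$. Give $P_{\theta_j}$ the weight $2^{2-2k}\binom{2k-1}{j}$. The even indices form a mixture $\mathscr M_0$ with $k$ components, and the odd indices form another, $\mathscr M_1$. If $q_x(\theta)$ is the probability or density of a trajectory $x$ under $P_\theta$, then
$$T_\ell(\mathscr M_0)(x)-T_\ell(\mathscr M_1)(x)=2^{2-2k}\sum_{j=0}^{2k-1}(-1)^j\binom{2k-1}{j}q_x(\theta_j).\tag{4}$$
The right side is a finite difference of order $2k-1$. It vanishes whenever $q_x$ is a polynomial of degree at most $2k-2$.

## 6 Proofs of Theorems

We write $D(u,v)$ for the diagonal matrix with entries $P_i(u,v)$. Primes denote the corresponding objects for a competing mixture.

**Proof of Theorem 1.** Let $b=(\Delta+1)(k-1)$, so the observed length is $(b+\Delta)+(b+1)$. Suppose a mixture with $k'\le k$ components has the same law at this length.

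For each $u$, Lemma 3 provides $k$ paths to $u$, of length at most $b+\Delta$, whose forward vectors are the rows of an invertible matrix $A_u$. Form $A'_u$ from the same paths. Equality of the laws gives $A_u\beta(y)=A'_u\beta'(y)$ for paths $y$ from $u$ of length at most $b+1$. With $G_u=A_u^{-1}A'_u$, this reads
$$\beta(y)=G_u\beta'(y).\tag{5}$$
The vectors $\beta(y)$ with $|y|\le b$ span $\mathbb R^k$. Hence $k'=k$, the matrix $G_u$ is invertible, and the corresponding vectors $\beta'(y)$ also span.

Apply (5) to $z$ and to $(u,v)z$, where $z$ starts at $v$ and $|z|\le b$. We obtain $D(u,v)G_v=G_uD'(u,v)$. Fix $i,j$, and let $g(u)$ be the $(i,j)$ entry of $G_u$. Then
$$P_i(u,v)\,g(v)=g(u)\,P'_j(u,v).\tag{6}$$
If $g(v)\ne0$ and $P_i(u,v)>0$, then $g(u)$ is nonzero and has the same sign as $g(v)$. By irreducibility, $g$ is identically zero, everywhere positive, or everywhere negative. Summing (6) over $v$ shows that $g$ is harmonic for $P_i$, so $g$ is constant. If this constant is nonzero, (6) gives $P_i=P'_j$.

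Thus $G_u=G$ does not depend on $u$. The matrices within each mixture are distinct, so $G$ has at most one nonzero entry in each row and column. The path of length zero in (5) gives $G\mathbf 1=\mathbf 1$. Hence $G$ is a permutation matrix, and after relabelling $P_i=P'_i$ for all $i$.

Finally, the vector $(\sigma_i(u)-\sigma'_i(u))_i$ is orthogonal to every $\beta(y)$ with $y$ starting at $u$ and $|y|\le b$. By Lemma 3 it is zero. ∎

**Proof of Theorem 2.** Take states $s,s',v_1,\dots,v_\Delta$. From either of $s,s'$, move to the other or to $v_1$ with equal probability. From $v_j$ with $j<\Delta$, move to $v_{j+1}$. From $v_\Delta$, move to $s$ with probability $\theta\in(0,1)$ and to $s'$ otherwise. This chain has diameter $\Delta$.

Start at $s$. Only departures from $v_\Delta$ depend on $\theta$, and a path with $m$ such departures and positive weight has length at least $m(\Delta+1)$. So every path shorter than $(\Delta+1)(2k-1)$ has a probability of degree at most $2k-2$ in $\theta$. Apply (4). ∎

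**Proof of Theorem 3.** Let $b=(r+1)(k-1)$, so we observe $b+r+(b+1)$ symbols. Suppose a mixture with $k'\le k$ components has the same law. For almost every $u$,
$$\langle\alpha(x,u),\beta(u,y)\rangle=\langle\alpha'(x,u),\beta'(u,y)\rangle$$
for almost all words $x,y$ of lengths at most $b$ and $b+1$. Multiply by $\omega\alpha$, where $\omega=(1+|\alpha|^2+|\alpha'|^2)^{-1}$, and integrate over $x$. This gives $\beta(u,y)=G_u\beta'(u,y)$ with
$$G_u=\Big(\int\omega\,\alpha\alpha^{\top}\Big)^{-1}\int\omega\,\alpha\alpha'^{\top}.$$
The inverse exists by Lemma 5, and $G_u$ is measurable in $u$.

As in Theorem 1, the spanning property of $\beta$ shows that $k'=k$, that $G_u$ is invertible, and that $\beta'(u,\cdot)$ has full essential span on words of length at most $b$. Prepending one symbol shows that the $(i,j)$ entry $g$ of $G$ satisfies
$$p_i(u,a)\,g(u\cdot a)=g(u)\,p'_j(u,a)\quad\text{a.e.}\tag{7}$$
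Iterating $r$ times gives $p_i[uv]\,g(v)=g(u)\,p'_j[uv]$ for almost all contexts $u,v$. So $g$ is almost everywhere zero, almost everywhere positive, or almost everywhere negative. Integrating (7) over $a$ and using Lemma 4 shows that $g$ is constant. The last two paragraphs of the proof of Theorem 1 now apply, with Lemma 5 in place of Lemma 3.

For the lower bound, partition $\Omega$ into sets $C,E,E'$ of positive measure. Let $f=\mathbf 1_C$. Let $g$ be a nonzero function of mean zero which vanishes on $C$, is constant on each of $E,E'$, and satisfies $|g|\le1$. Start from $\lambda^r$, and for $\theta\in(0,1)$ set
$$p_\theta(u,a)=1+\theta f(u_1)\mathbf 1_C(u_2)\cdots\mathbf 1_C(u_r)\,g(a).$$
This positive density depends only on a finite partition, so the component is admissible. A window depends on $\theta$ only if its first $r$ symbols lie in $C$ and its last does not. Two such windows cannot overlap. Hence a word with fewer than $(r+1)(2k-1)$ symbols has a density of degree at most $2k-2$, and (4) applies.

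If four sets are available, let $C$ consist of two of them. Take $f$ to be a nonzero function of mean zero which is constant on each of the two, vanishes outside $C$, and satisfies $|f|\le1$. Integrating out $u_1$ shows that $\lambda^r$ is then invariant, and the same argument applies. ∎

**Proof of Theorem 4.** Two mixtures together involve $N\le2k$ distinct matrices. On paths from a fixed state $u$, the difference of their laws is $F(x)=\sum_{i\le N}c_iP_i[x]$. For the upper bounds it suffices to show that $c=0$ whenever $F$ vanishes on sufficiently short paths.

*Irreducible chains.* We show by induction on $N$ that length $(n-1)(N-1)+1$ suffices. The case $N=1$ is clear. For $N\ge2$, the inductive hypothesis lets us assume, for a contradiction, that every $c_i$ is nonzero.

Use the construction of Section 5.1 with $Q_i=P_i$ and $f_i=1$. Every $\tau_v$ has length at most $n-1$. If $|\tau_v|\le n-2$, then $F_{vv'}$ vanishes up to length $(n-1)(N-2)+1$. By induction its coefficients (2) vanish:
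$$P_i[\tau_v]\,P_i(v,v')=\rho_{vv'}P_i[\tau_{v'}]\qquad\text{for all }i,v'.\tag{8}$$
If this holds for every $v$, then (3) gives $F=0$, contradicting Lemma 1.

Otherwise the states can be listed as $v_0=u,\dots,v_{n-1}$, where $\tau_{v_j}=(v_0,\dots,v_j)$ and $P_N(v_j,v_m)=0$ for $m>j+1$. We claim that all the $P_i$ have the same row $v_j$ for each $j\le n-2$. Suppose they agree on the earlier rows. Then $P_i[\tau_{v_m}]$ is positive and independent of $i$ for $m\le j$. So (8) gives $P_i(v_j,v_m)=P_N(v_j,v_m)$ for $m\le j$. It gives the same for $m>j+1$, where $\rho_{v_jv_m}=0$. The row sum determines the remaining entry, proving the claim.

The chains therefore differ only at $v=v_{n-1}$, and the points
$$t_i=\big(P_i(v,v_m)\big)_{m=1}^{n-1}$$
are distinct. For $1\le m\le n-1$, the loop $(v,v_m,v_{m+1},\dots,v_{n-1})$ has length at most $n-1$. Its weight is $t_{i,m}$ times a positive constant independent of $i$.

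Follow $\tau_v$, then at most $N-2$ of these loops, and then at most one more transition. These paths have length at most $(n-1)(N-1)+1$. Up to positive constants, their weights include every monomial in $t_i$ of degree at most $N-1$. Polynomial interpolation at the $N$ distinct points gives $c=0$, a contradiction.

For the lower bound, start at $v_0$ and move deterministically through $v_1,\dots,v_{n-1}$. From $v_{n-1}$, move to $v_0$ with probability $\theta\in(0,1)$ and to $v_1$ otherwise. Making $2k-1$ departures from $v_{n-1}$ takes at least $n+(n-1)(2k-2)=(n-1)(2k-1)+1$ steps. Apply (4).

*Reversible chains.* A reversible chain gives a loop and its reversal the same weight. The square of that weight is a product of terms $P(v,v')P(v',v)$. By Lemma 1, for each $i\ne1$ there is therefore a loop $\gamma_i$ of length two, at some state, with $P_i[\gamma_i]\ne P_1[\gamma_i]$.

A depth-first traversal of a spanning tree gives a path $x$ from $u$ which visits every state and has $P_1[x]>0$ and $|x|\le2n-3$. Insert any subset of the loops $\gamma_i$ into $x$. The resulting paths have length at most $2n-3+2(N-1)\le2n+4k-5$. If $F$ vanishes on all of them, expanding the product below gives
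$$\sum_{j=1}^Nc_jP_j[x]\prod_{i\ne1}\big(P_j[\gamma_i]-P_i[\gamma_i]\big)=0.$$
Only the term $j=1$ survives, so $c_1=0$. The same argument applies to every index.

For the lower bound, take the simple random walk on the line $v_0,\dots,v_{n-1}$, started at $v_0$. Change it so that from $v_{n-2}$ it moves forward with probability $\theta\in(0,1)$. The chain is reversible. Making $2k-1$ departures from $v_{n-2}$ takes at least $(n-1)+2(2k-2)=n+4k-5$ steps. Apply (4). ∎

**Proof of Theorem 5.** For $a\in\mathbb R^N$ and a state $v$, write
$$\|a\|_{v,\ell}=\sum_{y:\ y_0=v,\ |y|=\ell}\Big|\sum_{i=1}^Na_iP_i[y]\Big|.$$
This is a seminorm in $a$, and it is nondecreasing in $\ell$. Put $L_N=(\Delta+1)(N-1)$ and $C=3\kappa(\Delta+1)H$. We prove by induction on $N$ that
$$\|c\|_{u,H}\le C^{N-1}\|c\|_{u,L_N}\qquad\text{for all }c,u.\tag{9}$$
Summing over $u$, with $N\le2k$, gives the stated inequality. For $N=1$ both sides equal $|c_1|$.

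Let $N\ge2$. Put $K_i=\sum_{s=0}^\Delta P_i^s$ and $m_j(v)=P_N^j(u,v)$, and read $0/0$ as $0$. Define vectors $a^j(v)\in\mathbb R^N$ by
$$a^0_i(v)=c_i\mathbf 1\{v=u\},\qquad a_i^j(v)=c_i\,\frac{m_j(v)}{K_N(u,v)}\,K_i(u,v)\quad(j\ge1).$$
Then $a^j_N(v)=c_Nm_j(v)$. The ratio is at most $\kappa$, and $K_i(u,v)$ sums the weights of paths from $u$ to $v$ of length at most $\Delta$. The triangle inequality therefore gives
$$\sum_v\|a^j(v)\|_{v,\ell}\le B:=\kappa(\Delta+1)\|c\|_{u,L_N}\qquad\text{for }\ell\le L_{N-1}+1.\tag{10}$$

On paths $x$ of length $H$ from $u$, define
$$F_j(x)=\frac{P_N[x_0,\dots,x_j]}{m_j(x_j)}\sum_{i=1}^Na_i^j(x_j)\,P_i[x_j,\dots,x_H].$$
For fixed $x_j$, the first factor sums to at most one over the earlier states. We have $\|F_0\|_1=\|c\|_{u,H}$, and (10) gives $\|F_H\|_1\le B$.

To compare consecutive functions, put $R_j(v,v')=m_j(v)P_N(v,v')/m_{j+1}(v')$ and
$$d_i^j(v,v')=a_i^j(v)P_i(v,v')-R_j(v,v')\,a_i^{j+1}(v').$$
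Then $d_N^j=0$, and
$$F_j(x)-F_{j+1}(x)=\frac{P_N[x_0,\dots,x_j]}{m_j(x_j)}\sum_{i<N}d_i^j(x_j,x_{j+1})\,P_i[x_{j+1},\dots,x_H].$$
By the inductive hypothesis and the bound $\sum_vR_j(v,v')\le1$,
$$\begin{aligned}\|F_j-F_{j+1}\|_1&\le C^{N-2}\sum_{v,v'}\|d^j(v,v')\|_{v',L_{N-1}}\\&\le C^{N-2}\Big(\sum_v\|a^j(v)\|_{v,L_{N-1}+1}+\sum_{v'}\|a^{j+1}(v')\|_{v',L_{N-1}}\Big)\le2C^{N-2}B.\end{aligned}$$
Hence $\|F_0\|_1\le(1+2HC^{N-2})B\le3HC^{N-2}B$, which is (9).

For optimality, take two states with $P_\theta(1,1)=\theta$ and $P_\theta(2,1)=1$, and start at state $1$. For $\theta\le1/2$, every entry of $I+P_\theta$ is at least $1/2$, so the chain is $(\Delta,2)$-dominated. Use (4) with $\theta_j=j/H$ and $H\ge4k$.

At the fixed length $L$, the finite differences are $O(H^{-(2k-1)})$. At length $H$, the alternating path has probability $(1-j/H)^{\lceil H/2\rceil}$ under $P_{\theta_j}$. The difference of its probabilities under the two mixtures tends to $2^{2-2k}(1-e^{-1/2})^{2k-1}>0$. ∎

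### 6.1 Discussion of the Proofs of Theorems 1 and 3

On a finite state space, Lemma 3 yields a spectral algorithm at the optimal length, of the type used by Hsu et al. (2012) and Gupta et al. (2016). For $s\in[k]$, draw independent standard Gaussians $\zeta_s(\ell,j,v)$ and set $\psi_s(x)=\prod_{j=0}^{|x|}\zeta_s(|x|,j,x_j)$. Let $A_u$ have rows $\sum_x\psi_s(x)\alpha(x)$ and let $B_u$ have columns $\sum_y\psi_s(y)\beta(y)$, where the sums run over the paths in Lemma 3. Distinct paths give distinct monomials in the Gaussians. So each of these vectors almost surely avoids any fixed proper subspace, and $A_u,B_u$ are almost surely invertible.

The entries of $A_uB_u$, $A_uD(u,v)B_v$ and $(\sigma_i(u))_i^\top B_u$ are expectations of statistics computable from one trajectory in polynomial time. From these expectations we obtain the blocks
$$M_{uv}=B_u^{-1}D(u,v)B_v.$$
Harmonic functions are constant, so the fixed vectors of the block matrix $M$ are exactly $(B_u^{-1}c)_u$ for $c\in\mathbb R^k$. Any basis of this space has blocks $Z_u=B_u^{-1}Y$ with a common invertible $Y$. Simultaneously diagonalizing the matrices $Z_u^{-1}M_{uv}Z_v=Y^{-1}D(u,v)Y$ recovers the $P_i$. These determine the $B_u$, and hence the $\sigma_i$. This is exact recovery from expectations; we claim no uniform bound on its conditioning.

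Positivity alone is not enough in Theorem 3. Let $\varphi$ be the standard normal density. Mix equally the two Gaussian random walks with initial densities $\varphi(u\mp1)$ and transition densities $\varphi(a-u\mp1)$. The result is a single Markov chain, with transition density $e^{-1/2}\varphi(a-u)\cosh a/\cosh u$. This mixture is not identifiable at any length.

## 7 Conclusion

A mixture of $k$ recurrent chains of diameter at most $\Delta$ is identifiable from $(\Delta+1)(2k-1)$ transitions, and this is optimal. We also found the exact thresholds for admissible chains of any order and for irreducible chains with a given number of states. Two cases remain inexact. Our bounds for reversible chains differ by $n$, and the lower bound of Theorem 3 does not cover binary alphabets.

## Appendix A. Additional Proofs

**Proof of Lemma 4.** Let $U_0,U_1,\dots$ be the stationary chain of contexts. The $r$-step transition density is positive, so the invariant distribution is equivalent to $\lambda^r$. Thus $\mathbb E[h(U_1)\mid U_0]=h(U_0)$ almost surely.

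Let $\chi(t)=t/(1+t)$. Jensen's inequality gives $\mathbb E[\chi(h(U_1))\mid U_0]\le\chi(h(U_0))$. Both sides have the same finite expectation, so equality holds. Strict concavity gives $h(U_1)=h(U_0)$, and hence $h(U_r)=h(U_0)$, almost surely. The pair $(U_0,U_r)$ has a positive density, so $h$ is almost everywhere constant. ∎

**Proof of Lemma 5.** We prove a statement which covers both directions. Let $q_i$ on $\Omega^{r+1}$ and $f_i$ on $\Omega^r$ be positive measurable functions. Assume that for $i\ne j$ no positive measurable $h$ satisfies
$$\frac{q_i(u,a)}{q_j(u,a)}=\frac{h(u\cdot a)}{h(u)}\quad\text{a.e.}\tag{11}$$
Let $D[uy]=\operatorname{diag}(q_i[uy])$, and let $W_\ell(u)$ be the essential span of $y\mapsto D[uy]f(u\cdot y)$ on words of length at most $\ell$. We claim that $W_b(u)=\mathbb R^k$ for almost every $u$.

For backward vectors, take $q_i=p_i$ and $f_i=1$. A solution of (11) would be harmonic for $p_j$, hence constant by Lemma 4, which would force $p_i=p_j$. For forward vectors, take $q_i$ and $f_i$ to be $p_i$ and $\sigma_i$ with their arguments reversed. Reversal preserves the assumption, since one can replace $h$ by the reciprocal of its reversal.

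We now prove the claim. The essential span of $\phi$ is the range of $\int\phi\phi^\top/(1+|\phi|^2)$, so $W_\ell(u)$ depends measurably on $u$. By Fubini's theorem,
$$c\perp W_{\ell+1}(u)\iff c\perp f(u)\ \text{ and }\ D[ua]c\perp W_\ell(u\cdot a)\text{ for almost every }a.\tag{12}$$
The same argument, applied to a basis of $W_{\ell+j}(u)^\perp$, gives
$$D[uy]\,W_\ell(u\cdot y)\subseteq W_{\ell+j}(u)\qquad\text{for almost every }y\in\Omega^j.\tag{13}$$

Let $\delta_\ell$ be the essential infimum of $\dim W_\ell$, so $\delta_0=1$. Take $j=r$ in (13), in which case $u\cdot y=y$. Since $D[uy]$ is invertible, for almost every $v$ we have
$$\delta_\ell\le\dim W_\ell(v)\le\dim W_{\ell+1}(v)\le\delta_{\ell+r+1}.$$
It suffices to show that $\delta_{\ell+r+1}=\delta_\ell$ implies $\delta_\ell=k$.

Suppose this equality holds. Then $W_{\ell+1}=W_\ell$ almost everywhere. The map $(u,a)\mapsto u\cdot a$ sends $\lambda^{r+1}$ to $\lambda^r$, so (12) shows that all later spaces also equal $W:=W_\ell$ almost everywhere. Their dimension is almost everywhere $\delta_\ell$, so the inclusions (13) are equalities. For almost every $u$, we conclude that
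$$D[uav]\,W(v)=W(u)=D[uv]\,W(v)\qquad\text{for almost all }(a,v)\in\Omega\times\Omega^r.$$

Fix such a $u$. The diagonal matrices which map $W(u)$ into itself form an algebra containing the identity and almost all the matrices $D[uav]D[uv]^{-1}$. Suppose this algebra does not separate coordinates $i$ and $j$. With $h(v)=q_i[uv]/q_j[uv]$, we then have $q_i[uav]/q_j[uav]=h(v)$ almost everywhere. Write the word $av$ as $za'$, with $z\in\Omega^r$. The last identity becomes
$$h(z)\,\frac{q_i(z,a')}{q_j(z,a')}=h(z\cdot a'),$$
which is (11), a contradiction.

By interpolation, the algebra contains every diagonal matrix. Since $W(u)$ contains the positive vector $f(u)$, it equals $\mathbb R^k$. ∎
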